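# The Number of Spikes Needed for Recall in History-dependent Attractor Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many spikes a fully connected Hebbian network of $N$ neurons, storing $m$ random memories, must emit in order to recall one of them from a noisy cue. For $N^\beta\le m\le N^{1-\beta}$, censored history-dependent dynamics achieve error-free recall with $(1+o(1))\,m\log\log N/\log(N/m)$ dichotomous spikes, much less than one spike per stored memory. No activation or signalling rule does better, in any number of iterations, provided that each neuron's final decision is a threshold function of its fields, or an arbitrary function of a limited number of slightly noisy ones. Under the same proviso, the cost with a fixed number $T\ge2$ of iterations is of order $m(\log N)^{2/T-1}$, and we determine it asymptotically whenever $T\to\infty$. Analogous results hold for approximate recall when $N^\beta\le m=o(N)$. The saving depends on architecture. In a randomly diluted network with $K$ synapses per neuron, $m\ll K\le N/2$, and a common threshold decision, accurate recall requires at least of order $m$ active inputs per neuron.

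## 1 Introduction

Attractor neural network models of associative memory [1] are usually compared by the number of memories they can store, with every neuron signalling in every iteration. In the cortex spikes are metabolically expensive, and few neurons can be active at once [2]. Meilijson and Ruppin [3] studied Hebbian networks in which only a selected, or *censored*, set of neurons fires, and each neuron keeps a *generalized field*, a linear combination of its past inputs. They analysed two iterations under a normality assumption. They found that censoring improves on random activation, and that the neurons with the strongest beliefs may do best by signalling the opposite sign. They also argued that updating should be spread over many small iterations.

Behind these findings lies the question addressed here: how little activity suffices for recall, when the activation rule, the signals and the number of iterations may all be chosen freely? We show that in a fully connected network with $m=o(N)$, successive iterations can *multiply* the signal-to-noise ratio, and we identify the best factor. Recall then takes fewer spikes than there are stored memories. The matching lower bound requires a restriction on the final decisions, stated below, and none on the firing.

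The model is that of [3]. There are $m$ random memories and a true memory $\xi$, and all their entries are independent fair signs. Let $x_i\in\{\pm1\}^m$ list the entries of the random memories at neuron $i$. The weights are

$$W_{ij}=\xi_i\xi_j+\langle x_i,x_j\rangle\quad(i\ne j),\qquad W_{ii}=0. \tag{1}$$

The cue $X_i$ equals $\xi_i$ with probability $(1+\epsilon)/2$, independently of everything else, where $0<\epsilon<1$ is fixed. The network is fully connected except in Theorem 3.

In iteration $t\le T$, neuron $j$ emits a real signal $u_j^t$, and neuron $i$ receives the field $f_i^t=\sum_jW_{ij}u_j^t$. The signal $u_j^t$ may be any function of $j$, $t$, $X_j$, the earlier fields $f_j^1,\dots,f_j^{t-1}$ and a private random variable $\omega_j$. A nonzero signal is a *spike*. A neuron is *active* if it emits at least one spike, and *silent* otherwise. For a silent neuron, every generalized field $\sum_td_tf_i^t$ has the form

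$$b\,\xi_i+\langle a,x_i\rangle,\qquad (b,a)=\sum_{j\text{ active}}w_j\,(\xi_j,x_j),\qquad w_j=\sum_td_tu_j^t. \tag{2}$$

We call $b$ its drift and $a\in\mathbb R^m$ its crosstalk vector.

After the last iteration each neuron decides on a final state. As in [3], this read-out is not counted as activity. We allow two kinds of decision.

**(D1)** A *threshold decision*, $\mathrm{Sgn}\big(d_0X_i+\sum_td_tf_i^t+\sum_td_t'u_i^t\big)$, with $\mathrm{Sgn}\,0=1$. The Bayesian decision derived in [3] is of this kind.

**(D2)** An arbitrary function of $X_i$, $\omega_i$ and at most $m^{1/20}$ generalized fields. Each field is read with independent Gaussian noise of standard deviation at least $m^{-1/20}|a|$, where $|a|$ is the Euclidean norm of its crosstalk vector.

The classical benchmark is due to McEliece et al. [4]: error-free recall in one iteration takes a number of signalling neurons of order $m\log N$. The optimal signal function for a second iteration was found in [5]. Non-monotone neurons increase capacity [6], and their dynamics have recently been analysed by mean-field methods [7]. For related spiked matrix models, optimal iterative algorithms are known when the number of iterations is fixed and all coordinates send analog signals [8, 9]. Counting firing units as a complexity measure goes back at least to [10], and spikes that greedily reduce a shared error appear in [11]. The closest idea to our construction is the sparse regression encoder of [12], which shrinks a residual geometrically by selecting random vectors well correlated with it. Here there is no central encoder, and the crosstalk must be cancelled by neurons that see only its sum with the signal. We know of no earlier determination of the spike cost of Hebbian recall.

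Section 2 states the results and section 3 explains them informally. Section 4 constructs the dynamics, and section 5 proves their optimality. Section 6 treats diluted networks. The longer calculations are in the Appendices.

## 2 The cost of recall

Fix $\beta>0$ and $A\ge1$. Throughout, $N\to\infty$ with

$$m\ge N^\beta,\qquad R=N/m\to\infty .$$

The target fraction of errors $p$ and the number of iterations $T\ge2$ may depend on $N$. Put

$$Z=\log R\cdot\log\frac1p,\qquad \Lambda_T(z)=\frac{m}{2\log R}\;T\,\big(z^{1/T}-1\big). \tag{3}$$

As $T$ grows, $\Lambda_T(z)$ decreases to $m\log z/(2\log R)$. Constants $c,C>0$ may depend on $\epsilon,\beta,A$ and the parameter $\delta$ below, but not on $N$, $p$ or $T$. An event holds *with overwhelming probability* if its complement has probability smaller than every power of $1/N$.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $C$ such that the following holds for large $N$ and $R^{-A}\le p\le1/2$. There are dynamics with at most $T$ iterations, signals in $\{-1,0,1\}$, at most one spike per neuron and decisions of type (D1), such that*

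*(i) with overwhelming probability, at most $(1+\delta)\Lambda_T(CZ)$ spikes are emitted;*

*(ii) the expected fraction of wrong final states is at most $p$.*

**Theorem 2.** *There is $p_0=p_0(\epsilon)>0$, and for every $\delta\in(0,1)$ there is $c>0$, such that the following holds for $R^{-A}\le p\le p_0$. For any dynamics with $T$ iterations whose silent neurons make decisions of type (D1) or (D2),*

$$P\big(\text{at most }(1-\delta)\Lambda_T(cZ)\text{ neurons are active, and at most }2pN\text{ final states are wrong}\big)\to0 .$$

Theorem 2 charges each active neuron only once, however many analog signals it emits.

The logarithmic derivative of $\Lambda_T$ with respect to $\log z$ is at most $1/T+1/\log z$. Hence the two bounds always agree up to a constant factor, and when $T\to\infty$ the constants $c$ and $C$ have no asymptotic effect. For example, if $p\le p_0$ is fixed and $T/\log\log R\to\infty$, the cost is asymptotic to $m\log\log R/(2\log R)$.

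Taking $p=N^{-2}$ and $A=2/\beta$ gives the cost of error-free recall. Call a budget $S$ *sufficient* if some dynamics with $T$ iterations and decisions of type (D1) or (D2) emit at most $S$ spikes and make no error, with probability tending to 1.

**Corollary.** *Let $N^\beta\le m\le N^{1-\beta}$.*

*(i) For fixed $T\ge2$, the budget $Cm(\log N)^{2/T-1}$ is sufficient and $cm(\log N)^{2/T-1}$ is not.*

*(ii) If $T\to\infty$, then for every $\delta\in(0,1)$ the budget $(1+\delta)S_T$ is sufficient and $(1-\delta)S_T$ is not, where*

$$S_T=\frac{mT\big((\log N)^{2/T}-1\big)}{2\log(N/m)} .$$

*In particular, if $T/\log\log N\to\infty$ then*

$$S_T\sim\frac{m\log\log N}{\log(N/m)}. \tag{4}$$

Thus two iterations need of order $m$ spikes, while three need only $o(m)$. Slightly more than $\log\log N$ iterations capture the whole benefit of asynchronous updating.

In a *randomly diluted* network, the synapse from $j$ to $i$ is present with probability $K/N$. Different pairs $\{i,j\}$ are independent of each other and of the memories and cue. The two directions within a pair may be dependent, so any reflexivity in the sense of [3] is allowed.

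**Theorem 3.** *There are $c,p_0>0$ such that the following holds when $K\le N/2$, $K/m\to\infty$ and $(m/K)^A\le p\le p_0$. In a randomly diluted network whose silent neurons make a decision of type (D1) with common coefficients,*

$$P\big(\text{at most }c\,(N/K)\,m\log(1/p)\text{ neurons are active, and at most }2pN\text{ final states are wrong}\big)\to0 .$$

## 3 The rationale behind inverted signalling

This section is heuristic and is not used in the proofs.

The sign of the field (2) errs with probability roughly $\exp(-b^2/2|a|^2)$. We therefore want the ratio $b^2/|a|^2$ to reach the order of $\log(1/p)$. With $L$ randomly chosen neurons, the ratio is at most about $L/m$.

Suppose instead that a neuron with generalized field $F$ emits $u=\pm1$ with a small probability proportional to $e^{-uF}$. This is a soft form of the tail-censoring with inverted signalling proposed in [3]. Since $F$ is linear in the memory entries, the products $u\xi_j$ and $ux_{j\mu}$ of a firing neuron are independent, with means $-\tanh b$ and $-\tanh a_\mu$.

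The coefficients $a_\mu$ are small, so $L$ such spikes produce on average the crosstalk vector $-La$, a negative copy of the present one. Their effect on the large coefficient $b$ saturates. Adding the new field to the old one with the best weight divides $|a|^2$ by $1+L|a|^2/m$, and lowers $b$ by less than 1.

The firing neurons lie about $|a|$ standard deviations into the tail of the field distribution. The supply of neurons therefore limits $|a|^2$ to about $2\log R$. With $\ell=2L\log R/m$, the first iteration yields a ratio of order $\ell/\log R$, and each further one multiplies it by $1+\ell$. Solving $(1+\ell)^T\approx Z$ gives $TL\approx\Lambda_T(Z)$.

## 4 A specific activation rule

We prove Theorem 1. Let $\eta>0$ be small in terms of $\delta$, and let $z=C_0Z$, with $C_0$ to be chosen at the end. Replace $T$ by $\min(T,\lceil\eta^{-1}\log z\rceil)$. This increases $\Lambda_T(z)$ by a factor of at most $e^\eta$. Define

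$$\theta^2=2(1-\eta)\log R,\qquad \ell=z^{1/T}-1,\qquad \gamma=\sqrt{1+\ell},$$

$$L=\frac{\ell m}{\theta^2},\qquad L_1=\Big\lceil\max(\ell,100\epsilon^{-2})\frac m{\theta^2}\Big\rceil .$$

Then $\ell\ge\eta/2$, $\gamma=O(\theta)$, $T=O(\log\theta)$ and $L\le L_1=O(m)$.

Fix disjoint pools of neurons $P_1,\dots,P_T$. The first has size $L_1$, and the others have size $N_0=\lfloor N/2T\rfloor$, so that $L/N_0=R^{-1+o(1)}$. Only the pool $P_t$ may fire in iteration $t$.

Every neuron maintains the generalized field

$$F_i^1=g_1\big(f_i^1+(m+1)u_i^1\big),\qquad F_i^{t+1}=\gamma F_i^t+g\big(f_i^{t+1}+(m+1)u_i^{t+1}\big), \tag{5}$$

where $g_1=\theta/\sqrt{L_1m}$ and $g=\theta^2/(\gamma m)$. Note that

$$gL=\gamma-1/\gamma,\qquad g^2Lm=\ell\theta^2/\gamma^2 .$$

The terms $(m+1)u_i^t$ restore the diagonal missing from (1). Consequently $F_i^t=b_t\xi_i+\langle a_t,x_i\rangle$ for *every* neuron, active or silent, with

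$$(b_{t+1},a_{t+1})=\gamma\,(b_t,a_t)+g\sum_{j\in P_{t+1}}u_j^{t+1}(\xi_j,x_j). \tag{6}$$

In the first iteration, the neurons of $P_1$ signal their cues. In iteration $t+1$, a neuron $j\in P_{t+1}$ signals $u=\pm1$ with probability

$$\frac{\kappa_te^{-uF_j^t}}{1+2\kappa_t\cosh F_j^t},\qquad \kappa_t=\frac{Le^{-\theta^2/2}}{2N_0\cosh\bar b_t}, \tag{7}$$

and otherwise stays silent. The predicted drifts $\bar b_t$ are given by

$$\bar b_1=\epsilon\theta\sqrt{L_1/m},\qquad \bar b_{t+1}=\gamma\bar b_t-(\gamma-1/\gamma)\tanh\bar b_t .$$

The final state is $\mathrm{Sgn}\,F_i^T$.

We have $\bar b_1\ge10$ and $\bar b_1-2\ge\epsilon\gamma/2$. Since $\gamma-1/\gamma\le2(\gamma-1)$, also $\bar b_{t+1}-2\ge\gamma(\bar b_t-2)$. Therefore

$$\bar b_T\ge2+\epsilon\sqrt z/2 . \tag{8}$$

Let $D_j=(\xi_j,X_j,x_j,\omega_j)$ denote the *data* of neuron $j$. Put

$$\Delta_t=\max\big(\big||a_t|^2-\theta^2\big|,\ |b_t-\bar b_t|\big),\qquad \rho=R^{-\min(\eta^3/2,\ \beta/10)} ,$$

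so that $\rho\ge m^{-1/10}$. The following lemma is proved in Appendix A.

**Lemma 1.** *Condition on the data of $P_1,\dots,P_t$, and suppose that $\Delta_t\le1$ and $\|a_t\|_\infty\le m^{-2/5}$. For $j\in P_{t+1}$ write $u_j=u_j^{t+1}$ and $y_j=u_jx_j-E(u_jx_j)$.*

*(i) $N_0E(u_jx_j)=-L(\lambda a_t+e)$, where $\lambda=1+O(\Delta_t+\rho)$ and $|e_\mu|\le C|a_{t,\mu}|^3$.*

*(ii) For a unit vector $v$, let $M(v)=1+|\sum_\mu v_\mu\tanh a_{t,\mu}|$. For any $P\subset P_{t+1}$ and $1\le\tau\le L$,*

$$P\Big(\Big|\sum_{j\in P}\langle v,y_j\rangle\Big|>CM(v)\sqrt{L\tau}\Big)\le2e^{-\tau},$$

*where $C$ is an absolute constant.*

*(iii) With overwhelming probability, iteration $t+1$ has $L(1+O(\Delta_t+\rho))$ spikes, and*

$$\Delta_{t+1}\le\theta^5(\Delta_t+\rho),\qquad \|a_{t+1}\|_\infty\le\theta^2\big(\|a_t\|_\infty+m^{-1/2}\log N\big).$$

**Proof of Theorem 1.** The coordinates of $a_1/g_1$ are independent sums of $L_1$ fair signs, and $b_1/g_1$ is a sum of $L_1$ independent signs of mean $\epsilon$. By Bernstein's inequality, $\Delta_1\le\rho$ and $\|a_1\|_\infty\le\theta^2m^{-1/2}\log N$ with overwhelming probability. Since $\theta^{6T}=R^{o(1)}$, Lemma 1(iii) and induction give, with overwhelming probability and for all $t\le T$,

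$$\Delta_t\le\theta^{6t}\rho\le\rho^{1/2},\qquad \|a_t\|_\infty\le\theta^{3t}m^{-1/2}\log N\le m^{-2/5}. \tag{9}$$

As $T\ell\ge\log z\to\infty$, the number of spikes is

$$L_1+(1+o(1))(T-1)L=(1+o(1))\,\Lambda_T(z)/(1-\eta).$$

This proves (i).

For (ii), fix a neuron $i$ and follow its crosstalk $\zeta_t=\langle a_t,x_i\rangle$. Let $i\in P_k$, with $k=T+1$ if $i$ belongs to no pool. Put $\tau=\log(8/p)$ and $\tau_t=\tau+T-t$. Each estimate below is used only while (9) holds.

If $k>1$, then $x_i$ is independent of $a_{k-1}$. By Hoeffding's inequality, $|\zeta_{k-1}|\le2\theta\sqrt{\tau_{k-1}}$ except with probability $2e^{-\tau_{k-1}}$. If $k=1$, the neuron's own spike contributes at most $g_1m\le\theta^2$, and $|\zeta_1|\le\theta^2+2\theta\sqrt{\tau_1}$ except with probability $2e^{-\tau_1}$.

For $t\ge\max(k-1,1)$, condition on $D_i$ and on the data of $P_1,\dots,P_t$. By (6),

$$\zeta_{t+1}=\gamma\zeta_t+g\sum_{j\in P_{t+1}\setminus\{i\}}u_j\langle x_j,x_i\rangle+g\,m\,u_i^{t+1}.$$

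We have $\sum_\mu|a_{t,\mu}|^3\le2\theta^2m^{-2/5}$. Hence, by Lemma 1(i), the first two terms have conditional mean $(1/\gamma+o(1))\zeta_t+o(1)$. The same bound shows that $M(x_i/\sqrt m)\le3$ as long as $|\zeta_t|\le\sqrt m$. Also $g\sqrt{Lm}\le\theta$ and $gm\le\theta^2$. So Lemma 1(ii) gives, except with probability $2e^{-\tau_{t+1}}$,

$$|\zeta_{t+1}|\le r|\zeta_t|+C\theta\sqrt{\tau_{t+1}}+\theta^2|u_i^{t+1}| .$$

Here $r<1$ depends only on $\eta$, because $\ell\ge\eta/2$. This recursion keeps $|\zeta_t|$ below $\sqrt m$. Summing it, we find that except with probability $4e^{-\tau}+o(p)=p/2+o(p)$,

$$|\zeta_T|\le C_\eta\,\theta\sqrt\tau+\theta^2\,\mathbf 1\{i\text{ is active}\}. \tag{10}$$

If $p\ge R^{-1/2}$, the active neurons number $O(m)=o(pN)$ and may all be counted as errors. If $p<R^{-1/2}$, then $\theta^2\le2\theta\sqrt\tau$. In either case it suffices to have $b_T>(C_\eta+2)\theta\sqrt\tau$. Since $\theta^2\tau\le8Z$, this follows from (8) and (9) once $C_0$ is large. $\square$

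## 5 Optimality among all activation rules

We prove Theorem 2 for a larger class of dynamics. Let $B_t$ be the set of neurons that fire for the first time in iteration $t$. The *record* $\mathcal R_t$ lists $B_1,\dots,B_t$ together with the data of their members. By induction, all signals in the first $t$ iterations are functions of $\mathcal R_t$, and the corresponding fields of neuron $j$ are functions of $D_j$ and $\mathcal R_t$. The only property of the activation rule that we use is the following.

**(*)** Whether a neuron $j$ that has not yet fired does so in iteration $t$ is determined by $j$, $t$, $D_j$ and $\mathcal R_{t-1}$.

A neuron may therefore know all its own memory entries, and everything about the neurons that have fired. The final decision of a silent neuron $i$, including its coefficients, may depend on $\mathcal R_T$, $X_i$ and $\omega_i$.

Property (*) implies the rectangle property familiar from communication complexity [13]. Given $\mathcal R_t$, the data of the neurons that have not fired are independent. Each $D_i$ has its prior law, conditioned on the event that $i$ does not fire when shown $\mathcal R_0,\dots,\mathcal R_{t-1}$.

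Since $\log(1/\max(p,R^{-1/2}))\ge\log(1/p)/2A$, we may assume that $p\ge R^{-1/2}$, at the cost of dividing $c$ by $2A$. Put $z=cZ$ and $S=(1-\delta)\Lambda_T(z)$. For large $N$,

$$m/\log R\le S\le\sqrt c\;m . \tag{11}$$

The idea is to find a linear combination $\sum_\mu\phi_\mu x_{j\mu}$ of the random memories that equals $\xi_j$ on every active neuron, with $|\phi|$ small. By (2), every generalized field then satisfies $b=\langle a,\phi\rangle$. The next lemma shows that this forces errors.

**Lemma 2.** *Let $\|\phi\|_\infty\le m^{-1/5}$, with $m$ large. Consider a silent neuron's decision of type (D1) or (D2), based on fields (2) that satisfy $b=\langle a,\phi\rangle$. If it is applied to data $(\xi,X,x,\omega)$ with the prior law, it errs with probability at least $(1-\epsilon)e^{-|\phi|^2}/600$.*

**Proof.** Condition on $\omega$ and on $X=1$. Each value $\sigma=\pm1$ of $\xi$ then has probability at least $(1-\epsilon)/2$. Let $Q_\sigma$ be the law under which $\xi=\sigma$ and the $x_\mu$ are independent with means $-\sigma\phi_\mu$. Every field used has mean zero under both $Q_+$ and $Q_-$. We claim that $Q_\sigma(\text{error})\ge1/12$ for some $\sigma$.

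For a decision $\mathrm{Sgn}(F+d_0)$, take $\sigma=-\mathrm{Sgn}\,d_0$. If $a=0$, then $F=0$ and the decision is wrong. Otherwise $F$ is a sum of independent centered terms, each of kurtosis at most 3, so $EF^4\le3(EF^2)^2$. Hölder's inequality gives $E|F|\ge(EF^2/3)^{1/2}$. As $EF^+=EF^-=E|F|/2$, the Cauchy–Schwarz inequality shows that $F>0$ and $F<0$ each have probability at least $1/12$. The claim follows in this case.

For type (D2), couple $Q_+$ and $Q_-$ so that the $\mu$th entries differ with probability $|\phi_\mu|$, independently over $\mu$. The two values of a field then differ by a centered variable of variance at most $4m^{-1/5}|a|^2$. Two Gaussian vectors with identity covariance are within total variation distance half the distance between their means. So the laws of the noisy readings are within total variation distance

$$\big(m^{1/20}\,m^{1/10}\,m^{-1/5}\big)^{1/2}=o(1).$$

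The error probabilities under $Q_+$ and $Q_-$ thus sum to at least $1-o(1)$, which proves the claim.

The density of $x$ under $Q_\sigma$, relative to the uniform law, has second moment $\prod_\mu(1+\phi_\mu^2)\le e^{|\phi|^2}$. By Cauchy–Schwarz, the error probability given $\xi=\sigma$, $X=1$ and $\omega$ is at least $e^{-|\phi|^2}/144$. Multiply by $(1-\epsilon)/4$. $\square$

**Lemma 3.** *There is $C_\delta$ such that the following holds with probability $1-o(1)$, provided that $c$ is small enough. If at most $S$ neurons are active, there is $\phi\in\mathbb R^m$ with*

$$\langle\phi,x_j\rangle=\xi_j\ \text{ for all active }j,\qquad |\phi|^2\le s:=\frac{C_\delta\,z}{\log R},\qquad\|\phi\|_\infty\le m^{-1/5}.$$

**Proof.** Let $\eta$ be small in terms of $\delta$, and let $L_0=\lfloor m/\log^2R\rfloor$. Group the nonempty sets $B_t$, in their order, into *stages* $G_1,\dots,G_J$. A set with more than $L_0$ members is a stage by itself. The other sets are merged greedily, as long as the total size stays at most $L_0$. Two consecutive stages together contain more than $L_0$ neurons. So when at most $S$ neurons are active,

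$$J\le\min(T,\ 3\log^2R).$$

We first construct a solution that vanishes on an arbitrary set $H$ of $k=\lfloor\sqrt m\rfloor$ coordinates. There are $e^{o(S)}$ such sets. Let $V_r$ be the span of the coordinate vectors indexed by $H$ and of the $x_j$ with $j\in G_1\cup\dots\cup G_r$. Let $\phi_r$ be the shortest vector that vanishes on $H$ and satisfies $\langle\phi_r,x_j\rangle=\xi_j$ for those $j$. Set $\phi_0=0$, and $\phi_r=0$ if there is no such vector. Then $\phi_r\in V_r$. Put $v_r=\phi_r/|\phi_r|$, with $0/0=0$, and

$$Y_r=\sum_{j\in G_r}\langle x_j,v_{r-1}\rangle^2 .$$

We need two facts. With probability $1-o(1)$, if at most $S$ neurons are active, then for all $H$,

$$\sum_rY_r\le2(1+3\eta)\,S\log R, \tag{12}$$

and for all $H$, all $r$ and all real weights $w$,

$$\mathrm{dist}\Big(\sum_{j\in G_r}w_jx_j,\ V_{r-1}\Big)^2\ge(1-8\eta)\,m\,|w|^2 . \tag{13}$$

Inequality (13) is proved in Appendix B.

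To prove (12), fix $H$ and any *deterministic* sequence of at most $3\log^2R$ disjoint sets $G_r$, of total size at most $S$. The vectors $x_j$, $j\in G_r$, are then independent of $v_{r-1}$. For uniform $x$ and $|v|\le1$ we have $E\exp((1-\eta)\langle x,v\rangle^2/2)\le\eta^{-1/2}$. Hence (12) fails with probability at most

$$\eta^{-S/2}R^{-(1-\eta)(1+3\eta)S}.$$

By (11), the number of sequences is at most $(3eN\log^2R/S)^S=R^{(1+o(1))S}$. A union bound proves (12).

Now suppose that $\phi_{r-1}$ solves its equations. Let $x_j^\perp$ be the projection of $x_j$ orthogonal to $V_{r-1}$, and let $\Gamma$ be the Gram matrix of $(x_j^\perp)_{j\in G_r}$. Let $\alpha_j=\xi_j-\langle\phi_{r-1},x_j\rangle$ be the residuals. The vector

$$\phi_{r-1}+\sum_{j\in G_r}(\Gamma^{-1}\alpha)_j\,x_j^\perp$$

vanishes on $H$ and solves both the old and the new equations. By orthogonality and (13),

$$|\phi_r|^2\le|\phi_{r-1}|^2+\frac{|\alpha|^2}{(1-8\eta)m}\le|\phi_{r-1}|^2\Big(1+\frac{(1+\eta)Y_r}{(1-8\eta)m}\Big)+\frac{C|G_r|}{m}. \tag{14}$$

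The second step uses $(1+|y|)^2\le(1+\eta)y^2+2/\eta$.

Write $\ell=z^{1/T}-1$, so that $2S\log R/m=(1-\delta)T\ell$. We iterate (14), starting from $\phi_0=0$, and apply (12) and the arithmetic-geometric mean inequality. For small $\eta$,

$$|\phi_J|^2\le\frac{CS}{m}\Big(1+\frac{(1-\delta/2)T\ell}{T-1}\Big)^{T-1}\le\frac{C'T\ell}{\log R}\big(1+(1-\delta/2)\ell\big)^{T-1}.$$

With $y=T\ell/(1+\ell)$ and $(1+\ell)^T=z$, the last expression is at most

$$\frac{C'z}{\log R}\;y\,e^{-\delta y/4}\le\frac{C_\delta\,z}{\log R}=s .$$

It remains to bound the largest coordinate. Let $(b,a)$ be any linear combination of the vectors $(\xi_j,x_j)$ of the active neurons. We have shown that $|b|\le\sqrt s\,|a_{H^c}|$ for every $H$, where $a_{H^c}$ is the part of $a$ outside $H$. Given any decomposition $a=a'+a''$, let $H$ index the $k$ largest coordinates of $a'$ in absolute value. Then

$$|b|\le\sqrt s\,\big(\|a'\|_1/\sqrt k+|a''|\big).$$

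The infimum of the right side over decompositions is a norm of $a$. So $a\mapsto b$ is a well-defined linear functional dominated by this norm. By the Hahn–Banach theorem it extends to a vector $\phi$ with $|\phi|\le\sqrt s$ and $\|\phi\|_\infty\le\sqrt{s/k}\le m^{-1/5}$. $\square$

**Proof of Theorem 2.** Choose $c$ so that $s\le\frac12\log(1/p)$, and choose $p_0$ so that $(1-\epsilon)\sqrt{p}/600\ge8p$ for $p\le p_0$.

Lemma 2 concerns the prior law, so we must control the effect of conditioning on silence. Let $h_{it}=P(i\in B_t\mid\mathcal R_{t-1})$. These events are conditionally independent over $i$, so $\exp(\frac12\sum_ih_{it}-|B_t|)$ has conditional mean at most 1. It follows that

$$P\Big(\text{at most }S\text{ neurons are active},\ \sum_{i,t}h_{it}>4S\Big)\le e^{-S}.$$

Now condition on a record $\mathcal R_T$ with at most $S$ active neurons, with $\sum h_{it}\le4S$, and for which the vector $\phi$ of Lemma 3 exists. The data of a silent neuron $i$ have the prior law, conditioned on an event of probability $\prod_t(1-h_{it})\ge1-\sum_th_{it}$. By Lemma 2, this neuron errs with conditional probability at least $8p-\sum_th_{it}$.

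Since $S=o(pN)$, the expected number of errors is at least

$$8p(N-S)-4S\ge7pN .$$

The errors are conditionally independent and $pN\to\infty$. By Chebyshev's inequality, there are more than $2pN$ of them with probability $1-o(1)$. $\square$

## 6 The effect of connectivity

In a diluted network each neuron hears a different subset of the spikes, so no single choice of weights can cancel the crosstalk for all of them. The proof makes this precise even when the active neurons and their signals are chosen with full knowledge of the network.

**Proof of Theorem 3.** As before, we may assume that $p\ge(m/K)^{1/3}$. Put $n=cm\log(1/p)$ and $S=\lfloor nN/K\rfloor$. Fix a set $B$ of $S$ neurons and condition on their memory entries. Let $I_{ij}$ indicate the synapse from $j$ to $i$. If $B$ contains the active neurons, every $i\notin B$ decides on

$$\mathrm{Sgn}\Big(d_0X_i+\sum_{j\in B}w_jI_{ij}W_{ij}\Big) \tag{15}$$

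for some common $(d_0,w)$.

We first show that for fixed $(d_0,w)$, the decision (15) errs with probability at least $4p$. Generate the inputs of $i$ in two steps. Select $B'\subset B$ by keeping each neuron with probability $2K/N$, and then keep each member of $B'$ with probability $1/2$. With probability at least $1/2$, we have $|B'|\le4n$. Fix such a $B'$ and put $\sigma^2=\sum_{j\in B'}w_j^2$. The drift satisfies $|b|\le2\sqrt n\,\sigma$.

Each crosstalk coordinate $a_\mu$ is a constant plus $\frac12\sum_{j\in B'}\pm w_j$, with independent fair signs. By symmetry and the Paley–Zygmund inequality, $P(|a_\mu|\ge\sigma/4)\ge3/32$. Hence, with probability at least $1/22$, at least $m/22$ coordinates satisfy $|a_\mu|\ge\sigma/4$.

Let $\phi_\mu$ be a common multiple of $\mathrm{Sgn}\,a_\mu$ on these coordinates, and zero elsewhere, with the multiple chosen so that $\langle a,\phi\rangle=b$. If $\sigma=0$, take $\phi=0$. Then $|\phi|^2\le Cn/m$ and $\|\phi\|_\infty\le C\sqrt n/m\le m^{-1/5}$. By Lemma 2, the error probability is at least

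$$(1-\epsilon)e^{-Cn/m}/(44\cdot600)\ge4p$$

when $c$ and $p_0$ are small.

The vectors $(\xi_i,X_i,(I_{ij}W_{ij})_{j\in B})$, $i\notin B$, are independent and identically distributed. As $(d_0,w)$ varies, the error sets of (15) cut out at most $(eN/(S+1))^{S+1}$ subsets of any $N$ points, by Sauer's lemma for half-spaces. The Vapnik–Chervonenkis inequality [14, Theorem 12.5] now applies. The probability that some empirical error rate differs from its expectation by more than $p$ is at most

$$8\big(eN/(S+1)\big)^{S+1}e^{-(N-S)p^2/32}.$$

There are at most $(eN/S)^S$ sets $B$, and

$$S\log(N/S)=O\big(N(m/K)\log^2(K/m)\big)=o(Np^2).$$

So with probability $1-o(1)$, every choice of $B$, $d_0$ and $w$ produces at least $3p(N-S)>2pN$ errors. $\square$

## 7 Discussion

In a fully connected network, a well-chosen spike is valuable chiefly for the crosstalk it removes. Inverted signalling by the neurons with the strongest fields, observed in [3] for a second iteration, is asymptotically optimal when repeated. Only the first pool uses the cue. With $T\ge\log\log R$ this pool has $O(m/\log R)$ neurons, so the input may be confined to a small subset, a possibility raised in [3].

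The results also separate two architectures with the same number of synapses. Under the assumptions of Theorem 3, random wiring needs at least of order $m\log(1/p)$ active inputs per neuron. If the network instead consists of fully connected columns of $K$ neurons, Theorem 1 applies to each column. The same accuracy is then reached with $O(m\log\log(K/m)/\log(K/m))$ active inputs per neuron.

Several limitations remain. The results are asymptotic, with slowly varying factors, and we make no numerical claim about networks of cortical size. The parameters in (5) and (7) are tuned to $N$, $m$, $\epsilon$, $p$ and $T$, and the dynamics end with a read-out rather than at a fixed point. For fixed $T$ we have not found the leading constant. Finally, Theorem 2 does not cover arbitrary decisions based on exact fields, which might exploit the integrality of the weights.

## Appendix A: Evaluating a single iteration

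**Proof of Lemma 1.** We drop the index $t$. For a neuron of the new pool, $F=b\xi+\langle a,x\rangle$ with $(\xi,x)$ uniform. Let $q=q(F)=2\kappa\cosh F$. Given $F$, the neuron fires with probability $q/(1+q)$, and its mean signal is $h(F)=-q'/(1+q)$. Since $q''=q$ and $|q'|\le q$,

$$\Big|\frac q{1+q}-q\Big|,\ \ |h+q'|,\ \ |h'+q|\ \le\ \frac{2q^2}{1+q}\le2q^{1+\eta},\qquad |h'''|\le Cq . \tag{16}$$

Using $\log\cosh y=y^2/2+O(y^4)$, we get

$$N_0Eq=2N_0\kappa\cosh b\prod_\mu\cosh a_\mu=L\big(1+O(\Delta+\rho)\big),\qquad E(\xi q')=\tanh b\cdot Eq . \tag{17}$$

Next, $\cosh^{1+\eta}y\le\cosh((1+\eta)y)\le(2\cosh y)^{1+\eta}$. Therefore

$$Eq^{1+\eta}\le C(\kappa\cosh b)^{1+\eta}e^{(1+\eta)^2|a|^2/2}\le C\frac L{N_0}\Big(\frac L{N_0}e^{(1+\eta)\theta^2/2}\Big)^{\eta}=\frac L{N_0}R^{-\eta^3+o(1)} .$$

This is at most $\rho L/N_0$. Combining it with (16) and (17), we have, up to errors $O(L(\Delta+\rho))$,

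$$N_0Eu^2\approx L,\qquad N_0Eh'(F)\approx-L,\qquad N_0E(u\xi)\approx-L\tanh\bar b . \tag{18}$$

*Part (i).* Write $F_\mu=F-a_\mu x_\mu$. By the trapezoid rule and (16),

$$E(ux_\mu)=\tfrac12E\int_{-a_\mu}^{a_\mu}h'(F_\mu+y)\,dy=a_\mu Eh'(F)+O(|a_\mu|^3Eq).$$

Here we used that $q$ varies by at most a constant factor over the interval. Now apply (17) and (18).

*Part (ii).* Under the density $q/Eq$, the law of $x$ is a mixture of two product measures, with means $\pm\tanh a_\mu$. Under each of them, $\langle v,x\rangle$ is a constant of size at most $M(v)$ plus a centered sub-Gaussian variable of unit scale. Hence

$$E|u\langle v,x\rangle|^k\le C(L/N_0)\,(CM(v))^k\,k!\qquad(k\ge2).$$

It follows that

$$E\exp(\chi\langle v,y_j\rangle)\le\exp\big(C\chi^2M(v)^2L/N_0\big)\qquad\text{for }|\chi|\le c/M(v), \tag{19}$$

with absolute constants. Chernoff's bound gives (ii).

*Part (iii).* All statements below hold with overwhelming probability. By Bernstein's inequality, $\sum u_j^2$ and $\sum u_j\xi_j$ are within $C\sqrt L\log N$ of their means. With (18) and (6), this gives the number of spikes, and

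$$|b_{t+1}-\bar b_{t+1}|\le C\gamma(\Delta+\rho).$$

Enumerate the pool, let $U_k=y_1+\dots+y_k$, and put $U=U_{N_0}$. We have $M(v)\le2$ for coordinate vectors and $M(v)\le C\theta$ for all unit vectors. By (ii) with $\tau=\log^2N$,

$$\max_k\|U_k\|_\infty\le C\sqrt L\log N,\qquad|\langle a,U\rangle|\le C\theta^2\sqrt L\log N. \tag{20}$$

In particular $|U_k|\le C\sqrt{Lm}\log N$ for all $k$. Now

$$|U|^2=\sum_j|y_j|^2+2\sum_k\langle y_k,U_{k-1}\rangle .$$

The second sum is a martingale. Stop it when $|U_k|$ exceeds the bound just obtained, and apply (19) conditionally at each step. This shows that the sum is $O(\theta L\sqrt m\log^2N)$.

For the first sum, let $\bar y=E(ux)$, so that $|\bar y|\le C\theta L/N_0$ by (i). Then

$$\sum_j|y_j|^2=m\sum_ju_j^2-2\langle\bar y,U\rangle-N_0|\bar y|^2 ,$$

and the last two terms are $O(\rho Lm)$. Therefore

$$|U|^2=Lm\big(1+O(\Delta+\rho)\big). \tag{21}$$

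By (6), part (i) and $gL=\gamma-1/\gamma$,

$$a_{t+1}=\big(1/\gamma+O(\gamma(\Delta+\rho))\big)\,a-gL\,e+gU .$$

Recall that $\gamma=O(\theta)$, $g\sqrt L\le\theta/\sqrt m$ and $\|e\|_1\le C\theta^2m^{-2/5}$. The bound on $\|a_{t+1}\|_\infty$ follows from (20) and $|e_\mu|\le C|a_\mu|^3$. Finally, (20), (21) and $g^2Lm=\ell\theta^2/\gamma^2$ give

$$|a_{t+1}|^2=\frac{\theta^2}{\gamma^2}+\frac{\ell\theta^2}{\gamma^2}+O\big(\theta^4(\Delta+\rho)\big)=\theta^2+O\big(\theta^4(\Delta+\rho)\big).\qquad\square$$

## Appendix B: Bounding the cancellation within a stage

Neurons that fire together cannot coordinate their choices. The next lemma shows that their memory vectors therefore admit no substantial cancellation.

**Lemma 4.** *For small $\eta>0$ there is $c_\eta>0$ such that the following holds for large $m$. Let $x_1,\dots,x_L\in\{\pm1\}^m$ be independent, each with density at most $e^{\sqrt m}$ relative to the uniform law. Let $V$ be a fixed subspace of $\mathbb R^m$. If $L\le c_\eta m$ and $\dim V\le c_\eta m$, then with probability at least $1-e^{-c_\eta m}$,*

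$$\mathrm{dist}\Big(\sum_jw_jx_j,\ V\Big)^2\ge(1-8\eta)\,m|w|^2\qquad\text{for all }w\in\mathbb R^L .$$

**Proof.** First fix a unit vector $w$ and put $y=\sum_jw_jx_j$.

Let $V^{(\mu)}\subset\mathbb R^\mu$ be the restriction of $V$ to the first $\mu$ coordinates. Let $h_\mu$ be the squared length of the projection of the $\mu$th coordinate vector onto $V^{(\mu)}$. The squared projections of all $\mu$ coordinate vectors sum to at most $\dim V$. So, ordering the coordinates from last to first, we can arrange that $h_\mu\le\dim V/\mu$ for every $\mu$.

As a function of $y_\mu$, the quantity $\mathrm{dist}(y_{\le\mu},V^{(\mu)})^2$ is quadratic. Its leading coefficient is $1-h_\mu$, and its minimum is $\mathrm{dist}(y_{<\mu},V^{(\mu-1)})^2$. If $\dim V\le\eta^2m$, it follows that

$$\mathrm{dist}(y,V)^2=\sum_\mu(1-h_\mu)Y_\mu^2\ge(1-\eta)\sum_{\mu>\eta m}Y_\mu^2 , \tag{22}$$

where $Y_\mu$ is $y_\mu$ minus a function of $y_{<\mu}$.

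Reveal the coordinates in this order. Let $\nu_{j\mu}$ be the conditional mean of $x_{j\mu}$ given the earlier coordinates. The density of $x_j$ is $\prod_\mu(1+\nu_{j\mu}x_{j\mu})$. The conditional mean of $(1+\nu_{j\mu}x_{j\mu})^{-1/2}$ is

$$\tfrac12\big(\sqrt{1+\nu_{j\mu}}+\sqrt{1-\nu_{j\mu}}\big)\le e^{-\nu_{j\mu}^2/8}.$$

Taking the product over $\mu$ and using the density bound gives $E\exp(\sum_\mu\nu_{j\mu}^2/8)\le e^{\sqrt m/2}$. By convexity, the same bound holds for $Ee^{\Theta/8}$, where $\Theta=\sum_jw_j^2\sum_\mu\nu_{j\mu}^2$. Hence

$$P(\Theta>\eta m)\le e^{\sqrt m/2-\eta m/8}. \tag{23}$$

Given the earlier coordinates, $Y_\mu$ has variance $\sigma_\mu^2=1-\sum_jw_j^2\nu_{j\mu}^2$. If $Y'_\mu$ is a conditionally independent copy, then $E(Y_\mu-Y'_\mu)^4\le48$. Write $e^{-\chi Y^2}$ as a Gaussian average of complex exponentials and apply Cauchy–Schwarz. Conditionally on the earlier coordinates, for $\chi>0$,

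$$Ee^{-\chi Y_\mu^2}\le\big(Ee^{-\chi(Y_\mu-Y_\mu')^2}\big)^{1/2}\le\big(1-2\chi\sigma_\mu^2+24\chi^2\big)^{1/2}\le e^{-\chi\sigma_\mu^2+12\chi^2}.$$

When $\Theta\le\eta m$, we have $\sum_{\mu>\eta m}\sigma_\mu^2\ge(1-2\eta)m$. Taking $\chi=\eta/24$ in the resulting supermartingale gives

$$P\Big(\sum_{\mu>\eta m}Y_\mu^2\le(1-3\eta)m,\ \Theta\le\eta m\Big)\le e^{-\eta^2m/48}.$$

With (22) and (23), this shows that $\mathrm{dist}(y,V)^2\ge(1-4\eta)m$ except with probability $2e^{-\eta^2m/48}$.

To pass to all $w$ we use random rounding, as in [15]. The grid $(\eta/\sqrt L)\mathbb Z^L$ has at most $(C/\eta)^L$ points in the ball of radius 2. For small $c_\eta$, a union bound gives $\mathrm{dist}(\sum w_j'x_j,V)^2\ge(1-4\eta)m|w'|^2$ for all these points $w'$, with the required probability.

Given a unit vector $w$, round each coordinate to a neighbouring grid value, independently and without bias. The result $w'$ always satisfies $|w'-w|\le\eta$. Since $|x_j|^2=m$, the mean of $|\sum(w'_j-w_j)x_j|^2$ is at most $\eta^2m$, so some outcome meets this bound. For that outcome,

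$$\mathrm{dist}\Big(\sum_jw_jx_j,\ V\Big)\ge\big((1-\eta)\sqrt{1-4\eta}-\eta\big)\sqrt m\ge\sqrt{(1-8\eta)m}.\qquad\square$$

**Proof of (13).** Choose $c$ so small that $S+\sqrt m\le c_\eta m$, which is possible by (11). For a set $B$ of neurons, the *process without $B$* is obtained by forbidding its members to fire. It depends only on the data outside $B$. By (*), it coincides with the true process until a member of $B$ fires.

*Stages with at most $L_0$ neurons.* If $G_r=B$, then $G_1\cup\dots\cup G_{r-1}$ consists of the first $k'$ neurons to fire in the process without $B$, for some $k'\le S$, with ties broken by index. For fixed $B$, $k'$ and $H$, the corresponding subspace is independent of the uniform vectors $(x_j)_{j\in B}$. So Lemma 4 applies. The number of triples $(B,k',H)$ is at most

$$(eN/L_0)^{L_0}\,N\,e^{\sqrt m\log m}=e^{o(m)},$$

and a union bound covers all such stages.

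*Larger stages.* Each is a single set $B_t$ with at least two members. Let $\pi_{jt}$ be the probability that $j\in B_t$, given the data of all the other neurons. If $j\in B_t$ and $|B_t|\ge2$, then $t$ is one of the at most $N$ iterations in which some neuron first fires in the process without $j$. Therefore, except with probability $N^2e^{-\sqrt m}$, every member $j$ of every such $B_t$ has $\pi_{jt}\ge e^{-\sqrt m}$.

Now fix $t$ and $B$, and condition on the data outside $B$. The event $\{B_t=B\}$ is then either empty or a product $\bigcap_{j\in B}\{D_j\in E_j\}$. Here $E_j$ is the set of data for which $j$, shown the records of the process without $B$, first fires in iteration $t$. On this event, the processes without $j$ and without $B$ coincide before iteration $t$. Hence $\pi_{jt}=P(D_j\in E_j)$.

Thus, conditionally also on $B_t=B$, the vectors $x_j$, $j\in B$, are independent with densities at most $1/\pi_{jt}$. For each $H$, the subspace $V_{r-1}$ is fixed by the conditioning. Suppose that all these $\pi_{jt}$ are at least $e^{-\sqrt m}$ and that at most $S$ neurons have fired by iteration $t$. Lemma 4 then bounds the conditional probability that (13) fails for some $H$ by $e^{\sqrt m\log m-c_\eta m}$.

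Finally, the sum of $P(B_t=B)$ over all $t$ and all nonempty $B$ is at most $N$. The total probability of failure is therefore $o(1)$, whatever the value of $T$. $\square$
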